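\documentclass[reqno]{amsart}
\usepackage{natbib}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\HH}{\mathcal H}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[When can the breaks of a GSB process be dated?]{When can the breaks of a GSB process be dated? Recovery of shocks from the two-sided record}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the general Gaussian Split-BREAK (GSB) process, each shock is propagated by one of two lag polynomials, $B$ or $C$, according to the size of the preceding shock. We ask whether the shocks and the break dates are determined by the whole record, past and future, when the parameters are known. In the linear case $B=C$ they always are. For $B\ne C$, cancel the common factor, let $p$ be the larger degree, and suppose that zero is not a Lyapunov exponent of the random products of the two companion matrices. We prove that recovery is possible in exactly two cases: all exponents are negative, or all are positive and one of $B\pm C$ has degree at most $p-2$. Otherwise the break dates keep a positive entropy rate given the record. This can happen even when both regimes are invertible. Near a linear model without moving average unit roots, we find the smallest probability of a dating error to first order.
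\end{abstract}

\maketitle

\section{Introduction}
\label{sec:1}

\citet{ES} proposed the STOPBREAK process in order to let the size of a shock decide how long its effect lasts. \citet{GM} used the same principle to separate permanent from transitory shocks. In the Split-BREAK process of \citet{S11,S14,S15} the decision is made by a noise indicator, which records whether the previous shock exceeded a critical value. \citet{SMJ} state the general Gaussian Split-BREAK (GSB) model, with two arbitrary lag polynomials $B$ and $C$. They then take $B=1$, estimate the parameters, and finish by reconstructing the shocks behind two stock exchange series. Such a reconstruction, which says when the breaks occurred and how large they were, is a main purpose of these models. This paper asks when it is possible.

Earlier work on nonlinear models concerns invertibility, that is, reconstruction from the past \citep{GA}. For $B=1$, \citet{S14} expand the shocks in past observations, but the weights contain the unobserved indicators. \citet{LTL} give necessary and sufficient conditions for first order threshold moving averages whose regime is observed. \citet{CT} describe local invertibility of nonlinear ARMA models by a Lyapunov exponent, and \citet{Sor} relates this exponent to convergence of the volatility recursion in two heteroscedastic models.

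Breaks, however, are usually dated in hindsight, with later observations at hand. The relevant property is then \emph{recoverability} from the past and the future together, which was developed for linear models by \citet{CJ}; see also \citet{PW}. It is much weaker than invertibility. Every scalar linear moving average of finite order is recoverable, wherever its roots lie. We know of no earlier criterion for models with shock-driven regimes.

We show that for the GSB process the linear conclusion fails. Under one assumption, the absence of a zero Lyapunov exponent, we determine all recoverable GSB processes of all orders (Corollary~\ref{cor:main}). After the common factor of $B$ and $C$ is cancelled, each of them is recoverable from one side of the record alone. In all other cases the record leaves a positive amount of uncertainty per observation about the break dates. For almost all coefficients, therefore, \emph{the whole record determines the shocks only if the past already does}. We do not settle the case of a zero exponent in general. It is a Lebesgue null set of coefficients, and for first order models our answer has no exception.

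The main work is the proof of impossibility. We construct pairs of shock sequences that have different break dates and the same record, and show that such pairs occur with positive probability. They resemble the ``diamonds'' that make a sliding block code lose entropy \citep[Ch.~8]{LM}, and the multiple solutions of incoherent switching systems \citep{GLM}. Unlike a diamond, the two sequences must differ arbitrarily far back in time, because the model can be solved forward from any known past.

Section~\ref{sec:2} contains the definitions. Section~\ref{sec:3} treats the recoverable cases, and Section~\ref{sec:4} proves the converse. The size of the dating error near a linear model is computed in Section~\ref{sec:5}. Particular models are examined in Section~\ref{sec:6}, and Section~\ref{sec:7} concludes.

\section{GSB process. Definition and the recovery problem}
\label{sec:2}

Let $(\eps_t)_{t\in\Z}$ be i.i.d.\ $\mathcal N(0,\sigma^2)$ with density $\phi$. Fix $c>0$ and put
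\[
r=\sqrt c,\qquad \chi(x)=I(|x|\le r),\qquad \theta_t=\chi(\eps_{t-1}),\qquad q_t=1-\theta_t .
\]
The indicators $\theta_t$ are i.i.d., with $b_c=\PP(\theta_t=1)\in(0,1)$. The \emph{break dates} are the times with $q_t=1$. Polynomials act on sequences through the lag operator $L$, and we write $Bh$ for $B(L)h$.

\begin{definition}
Let $A,B,C$ be real polynomials with constant term $1$. The series $(Y_t)$ is a \emph{GSB process} if $X=A(L)Y$ satisfies
\begin{equation}\label{eq:model}
X=B(q\eps)+C(\theta\eps),
\end{equation}
where sequences are multiplied termwise. We call $X=(X_t)_{t\in\Z}$ the \emph{record}. The process is \emph{recoverable} if $\eps_0$ is a.s.\ a measurable function of $X$, and \emph{invertible} if it is a.s.\ a measurable function of $(X_t)_{t\le0}$. The \emph{dating error} is
\[
e_*=\inf_{\hat\theta}\PP\big(\hat\theta(X)\ne\theta_0\big)
=\EE\min\big\{\PP(\theta_0=0\mid X),\PP(\theta_0=1\mid X)\big\}.
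\]
\end{definition}

All parameters are treated as known. By stationarity, any procedure based on the record misclassifies on average at least $e_*T$ of $T$ given dates.

A common factor $U$ of $B$ and $C$ does not affect the problem. Indeed, $X=UX^\circ$, where $X^\circ$ is the record for $B/U$ and $C/U$. Since $X^\circ$ has a spectral density, it is the mean square limit of the filters with transfer functions $\overline U/(|U|^2+1/n)$ applied to $X$. The two records thus generate the same $\sigma$-field. In particular, the process is recoverable if $B=C$. Until the end of Section~\ref{sec:4} we assume that
\[
B\text{ and }C\text{ are coprime},\qquad p=\max(\deg B,\deg C)\ge1 .
\]
By B\'ezout's identity, $Bh=Ch=0$ then implies $h=0$.

Write $P_0=B$, $P_1=C$, $\Delta=C-B$ and $P_i(z)=1-\sum_{j=1}^pa_j(i)z^j$. Let $\Gamma_i$ be the companion matrix with first row $(a_1(i),\dots,a_p(i))$ and ones on the subdiagonal. With $\mathbf h_t=(h_t,\dots,h_{t-p+1})'$, the recurrence
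\begin{equation}\label{eq:rec}
(P_{\theta_t}h)_t=0
\end{equation}
reads $\mathbf h_t=\Gamma_{\theta_t}\mathbf h_{t-1}$. The \emph{Lyapunov exponents} $\lambda_1\ge\dots\ge\lambda_p\ge-\infty$ are the a.s.\ exponential growth rates of the singular values of $\Gamma_{\theta_n}\cdots\Gamma_{\theta_1}$. They depend only on $B$, $C$ and $b_c$. If $\deg B\ne\deg C$, then $\lambda_p=-\infty$. Two conditions will decide the problem:
\begin{itemize}
\item[(P)] $\lambda_1\le0$;
\item[(F)] $\lambda_p\ge0$, and one of $B-C$, $B+C$ has degree at most $p-2$.
\end{itemize}

Call $\theta\in\{0,1\}^\Z$ \emph{regular} if, for every $\theta'$ that differs from $\theta$ in finitely many places and every finitely supported $y$, the system $(P_{\theta'_t}h)_t=y_t$, $t\in\Z$, has exactly one solution $h\in\ell^1$.

\begin{lemma}\label{lem:osel}
Suppose that no exponent is zero.
\begin{itemize}
\item[(i)] Almost every $\theta$ is regular.
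\item[(ii)] If $\lambda_1>0$, then with positive probability the equations \eqref{eq:rec} for $t\le-1$ have a summable solution $(h_t)_{t\le-1}$ with $(\Delta h)_{-1}\ne0$.
\item[(iii)] If $\lambda_p<0$, then a.s.\ the equations \eqref{eq:rec} for $t\ge1$ have a summable solution $(h_t)_{t>-p}$ with $\mathbf h_0\ne0$.
\end{itemize}
\end{lemma}

\begin{proof}
We use Oseledets' theorem for possibly singular matrices over an invertible ergodic shift \citep[Theorem 4.1]{FLQ}. It gives a stationary splitting $\R^p=E^u_t\oplus E^s_t$, corresponding to the positive and the negative exponents, with $\Gamma_{\theta_t}E^u_{t-1}=E^u_t$ and $\Gamma_{\theta_t}E^s_{t-1}\subset E^s_t$. Forward in time, nonzero vectors of $E^u$ grow exponentially and vectors of $E^s$ decay exponentially. This proves (iii).

The logarithm of the absolute determinant of $\Gamma_{\theta_t}:E^u_{t-1}\to E^u_t$ is bounded above and has a finite ergodic average, so it is integrable. Hence the logarithm of the norm of the inverse map is integrable too. The classical two-sided theorem now shows that vectors of $E^u$ have backward orbits in $E^u$ that decay exponentially.

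For (i), let $y$ be the unit impulse at time $j$. Write $(1,0,\dots,0)'=v^s-v^u$ with $v^s\in E^s_j$ and $v^u\in E^u_j$. The forward orbit of $v^s$ for $t\ge j$ and the backward orbit of $v^u$ for $t<j$ form a summable solution. Next, a summable solution of \eqref{eq:rec} on $\Z$ has $\mathbf h_t\in E^s_t$ for all $t$. The norm of $\Gamma_{\theta_t}\cdots\Gamma_{\theta_{t-n+1}}$ on $E^s_{t-n}$ tends to zero in probability, hence a.s.\ along a subsequence, so $\mathbf h_t=0$. Finite modifications of $\theta$ are countable in number and preserve null sets, and (i) follows.

If $\lambda_1>0$, there is a.s.\ a nonzero solution on $\Z$ that is summable at $-\infty$. It has $\Delta h\neq0$, since otherwise $Bh=Ch=0$. Stationarity gives (ii).
\end{proof}

\section{Recovery from one side of the record}
\label{sec:3}

This is the easier half of the classification. The condition $\lambda_1<0$ is local invertibility in the sense of \citet{CT}. We pass from it to exact recovery by a standard argument on Bayesian mixtures \citep[cf.][]{Bar}, which also covers $\lambda_1=0$.

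\begin{theorem}\label{thm:pos}
Under {\rm(P)}, $\eps_t$ is a.s.\ a function of $(X_s)_{s\le t}$. Under {\rm(F)}, it is a.s.\ a function of $(X_s)_{s>t}$.
\end{theorem}

\begin{proof}
Consider first a process $Z_t=\xi_t+\mu_t$, where $(\xi_t)$ is i.i.d.\ $\mathcal N(0,\sigma^2)$, $\mu_t=-\sum_{j=1}^pa_{t,j}\xi_{t-j}$, and each $a_{t,j}$ is a fixed function of $\chi(\xi_{t-1}),\dots,\chi(\xi_{t-p-1})$. Suppose that a.s.\ all solutions of
\begin{equation}\label{eq:frozen}
w_t=\sum_{j=1}^pa_{t,j}w_{t-j},\qquad t\ge1,
\end{equation}
grow subexponentially. We claim that $\xi_t$ is a function of $(Z_s)_{s\le t}$.

Let $S=(\xi_{-p},\dots,\xi_0)$, and let $e_t(s)$ be the residuals computed from $Z_1,Z_2,\dots$ with initial values $s\in\R^{p+1}$. The density of $(Z_1,\dots,Z_n)$ at the observed point is $f_n=\int\prod_{t=-p}^n\phi(e_t(s))\,ds$. By the Borel--Cantelli lemma, a.s.\ for large $n$ we have $|\xi_t|\le n$ and $\big||\xi_t|-r\big|\ge n^{-3}$ for $-p\le t\le n$. Fix $\delta>0$. If $n$ is large and $|s-S|\le e^{-2\delta n}$, induction on $t\le n$ shows that $e_t(s)-\xi_t$ solves \eqref{eq:frozen}, that its modulus is at most $e^{-\delta n}$, and that $\chi(e_t(s))=\chi(\xi_t)$. Integrating over this ball and letting $\delta\downarrow0$, we get
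\[
\liminf n^{-1}\log\Lambda_n\ge0\quad\text{a.s.},\qquad \Lambda_n=f_n\Big/\prod_{t=1}^n\phi(\xi_t).
\]

Let $\pi_t$ be the conditional density of $Z_t$ given $Z_1,\dots,Z_{t-1}$, and put $\rho_t=\int\sqrt{\pi_t(x)\phi(x-\mu_t)}\,dx\le1$. Then $\sqrt{\Lambda_n}/\prod_{t=1}^n\rho_t$ is a positive martingale for the filtration of $\xi$, so it is a.s.\ bounded. Hence $\sum_{t=1}^n(1-\rho_t)=o(n)$ a.s., and $\EE(1-\rho_t)\to0$ along a subsequence. Along it, the $L^1$ distance between $\pi_t$ and $\phi(\cdot-\mu_t)$ tends to zero in probability. So does the difference between the median of $\pi_t$ and $\mu_t$. By stationarity, $\mu_0$ is a limit in probability of functions of $(Z_s)_{s<0}$, and the claim follows.

Under (P), take $Z=X$, $\xi=\eps$ and $a_{t,j}=a_j(\theta_{t-j})$. For a solution of \eqref{eq:frozen}, the vectors $v_t$ with coordinates $v_t^{(i)}=\sum_{j\ge i}a_j(\theta_{t+i-j})w_{t+i-j}$ satisfy $v_t=\Gamma'_{\theta_t}v_{t-1}$ and $w_{t+1}=v^{(1)}_t$. Since the $\theta_t$ are i.i.d., products of the transposed matrices also have top exponent $\lambda_1\le0$. The claim applies.

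Under (F) we have $p\ge2$. Choose $\kappa=\pm1$ so that $B$ and $\kappa C$ have the same coefficients at $z^p$ and at $z^{p-1}$. The variables $\tilde\eps_t=\kappa^{\theta_t}\eps_t$ are again i.i.d.\ Gaussian, because only their signs are changed, by a function of $(|\eps_s|)$. Moreover $X=B(q\tilde\eps)+\kappa C(\theta\tilde\eps)$. Put $\xi_t=\tilde\eps_{-t}$ and $Z_t=-X_{p-t}/a_p(0)$. The coefficient of $\xi_{t-j}$ in $Z_t$ is a function of $\theta_{j-t}=\chi(\xi_{t-j+1})$. It equals $1$ for $j=0$ and is constant for $j=1$, so $Z$ has the required form. Its recurrence \eqref{eq:frozen} is the one just considered, for the reversed polynomials and the sequence $(\theta_{-t})$. Their companion matrices are the $\Gamma_i^{-1}$ with coordinates in reverse order, and the top exponent is $-\lambda_p\le0$. Thus $\tilde\eps_t$ is a function of $(X_s)_{s\ge t+p}$. Finally, $\eps_t$ is a function of $\tilde\eps_t$ and $\tilde\eps_{t-1}$.
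\end{proof}

\section{Different break dates with the same record}
\label{sec:4}

The idea is the identity $BCh-CBh=0$. Adding $Ch$ to $q\eps$ and subtracting $Bh$ from $\theta\eps$ does not change the record. We must choose $h$ so that the two new sequences again come from one sequence of shocks and its own indicators.

\subsection{Patterns}
A pattern describes two indicator sequences at once. It shows their common value where they agree, and a star where they differ.

\begin{definition}
A \emph{pattern} is a sequence $\omega\in\{0,1,*\}^\Z$ with finitely many stars. Its \emph{equations} are $(P_{\omega_t}h)_t=0$ for all $t$ with $\omega_t\ne*$. Let $\HH(\omega)$ be the space of their solutions in $\ell^1$. An element $h\in\HH(\omega)$ is \emph{admissible} if the following hold for all $t$.
\begin{itemize}
\item[(A1)] If $\omega_t=*$, then $|(Bh)_t|$ and $|(Ch)_t|$ differ from $r$, and $\omega_{t+1}$ is $1$, $0$ or $*$ according as both, neither or exactly one of them is less than $r$.
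\item[(A2)] If $\omega_t\ne*$ and $\omega_{t+1}=1$, then $|(\Delta h)_t|<2r$.
\item[(A3)] If $\omega_t\ne*$ and $\omega_{t+1}=*$, then $(\Delta h)_t\ne0$.
\end{itemize}
A star at $t+1$ with $\omega_t\neq*$ is an \emph{opening star}. We say that $h$ \emph{triggers} it if $(\Delta h)_t\ne0$.
\end{definition}

Let $\nu_i$ be the law of $\eps_0$ given $\chi(\eps_0)=i$. The conditional law of $\eps$ given $\theta$ is $\bigotimes_t\nu_{\theta_{t+1}}$. Denote the resulting law of $X$ by $\PP_\theta$.

\begin{lemma}\label{lem:coll}
Suppose that a pattern $\omega$ has a nonempty set of stars $J$, agrees outside $J$ with a regular sequence, and has an admissible element. Then there are binary sequences $\theta\ne\theta'$, equal to $\omega$ outside $J$, such that $\PP_\theta$ and $\PP_{\theta'}$ are not mutually singular.
\end{lemma}

\begin{proof}
Let $h$ be admissible. Define $\theta_t$ for $t\in J$ from left to right. Put $\theta_t=0$ at an opening star and $\theta_t=\chi(x_{t-1})$ at any other star, where for $t\in J$
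\[
(x_t,x'_t)=\begin{cases}\big(-(Ch)_t,-(Bh)_t\big),&\theta_t=0,\\ \big((Bh)_t,(Ch)_t\big),&\theta_t=1.\end{cases}
\]
Put $\theta'_t=1-\theta_t$ on $J$. By (A1), $\chi(x_t)=\theta_{t+1}$ and $\chi(x'_t)=\theta'_{t+1}$ for $t\in J$. All this remains true, with the same $\theta$ and $\theta'$, when $h$ varies in a small open set $O\subset\HH(\omega)$ of admissible elements. By regularity, $h\mapsto x$ and $h\mapsto x'$ are linear isomorphisms of $\HH(\omega)$ onto $\R^J$.

For $h\in O$ and $t\notin J$, write $d_t=(\Delta h)_t$ and
\[
E_t=\{u\in\R:\ \chi(u)=\theta_{t+1},\ \chi(u+d_t)=\theta'_{t+1}\}.
\]
By (A2) and (A3), each $E_t$ has positive measure. For large $|t|$ we have $1-\nu_{\theta_{t+1}}(E_t)=O(|d_t|)$. Hence $E=\prod_{t\notin J}E_t$ has positive measure under $\nu=\bigotimes_{t\notin J}\nu_{\theta_{t+1}}$.

Let $\eps$ equal $x$ on $J$ and belong to $E$ outside $J$, and put $\eps'=\eps+\Delta h$. Then $\eps'=x'$ on $J$, and $\eps$, $\eps'$ have the indicators $\theta$, $\theta'$. Checking the four values of $(\theta_t,\theta'_t)$ gives
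\[
(1-\theta')\eps'=(1-\theta)\eps+Ch,\qquad \theta'\eps'=\theta\eps-Bh .
\]
By \eqref{eq:model}, $\eps$ and $\eps'$ have the same record.

The translate of $\nu|_E$ by $d$ is absolutely continuous with respect to $\nu'=\bigotimes_{t\notin J}\nu_{\theta'_{t+1}}$. Indeed, its $t$-th factor has density at most $c_t\phi(u_t-d_t)/\phi(u_t)\le c_t\exp(|d_tu_t|/\sigma^2)$ with respect to $\nu_{\theta'_{t+1}}$, where $c_t=1$ for all but finitely many $t$. Since $d\in\ell^1$, the function $\exp(\sum|d_tu_t|/\sigma^2)$ is $\nu'$-integrable. A constant multiple of the measure with this density dominates the translate on cylinder sets, and so on all Borel sets.

Suppose that $\PP_\theta(G)=1$ and $\PP_{\theta'}(G)=0$ for a Borel set $G$. By Fubini's theorem and the two isomorphisms, almost every $h\in O$ has two properties. With the values $x$ on $J$, the record lies in $G$ $\nu$-a.s. With the values $x'$ on $J$, it lies outside $G$ $\nu'$-a.s. For $\nu$-almost every point of $E$, the common record of $\eps$ and $\eps'$ then lies both in $G$ and outside it, a contradiction.
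\end{proof}

\subsection{Choice of a background regime}
We shall place the stars inside a long run of one regime. Let $P$ be one of $B,C$ that has degree $p$, and let $Q$ be the other. Expand
\[
\frac QP=1+\sum_{n>0}g_nz^n\ \text{ near }0,\qquad
\frac QP=\kappa+\sum_{n<0}g_nz^n\ \text{ near }\infty .
\]
A star at $j$ will be able to trigger a star at $j+n+1$ when $g_n\ne0$. We therefore define the sets of steps
\[
S^+=\{n+1:\ n\ge1,\ g_n\ne0\},\qquad S^-=\{n+1:\ n\le-3,\ g_n\ne0\}.
\]
All steps have modulus at least $2$. Both sets are infinite, since $Q/P$ has a finite nonzero pole. Call $P$ \emph{good} if each of $S^+$, $S^-$ has greatest common divisor $1$.

\begin{lemma}\label{lem:good}
If $\kappa\ne1$, then $P$ is good. If $\kappa=1$, then $\deg B=\deg C$ and at least one of $B,C$ is good.
\end{lemma}

\begin{proof}
If $M\ge2$ divides all of $S^+$, then $z(Q/P-1)$ is a function of $z^M$. Its expansion at infinity contains $(\kappa-1)z$, so $\kappa=1$. If $M\ge2$ divides all of $S^-$, then $z(Q/P-\kappa-g_{-2}z^{-2})$ is a function of $z^M$. Its expansion at zero begins with $-g_{-2}z^{-1}+(1-\kappa)z$, so $g_{-2}=0$ and $\kappa=1$. Again $z(Q/P-1)$ is a function of $z^M$.

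Now let $\kappa=1$, and let $m\ge1$ be the order of the zero of $\Delta$ at $0$. Both $C/B-1$ and $B/C-1$ have a nonzero Taylor coefficient at $z^m$. Their sum is $\Delta^2/(BC)$, so one of them also has a nonzero coefficient at $z^{2m}$. Since $m+1$ and $2m+1$ are coprime, its denominator is good.
\end{proof}

From now on $P=B$ if $B$ has degree $p$ and is good, and $P=C$ otherwise. In both cases $P$ has degree $p$ and is good. The index $i$ with $P=P_i$ is the \emph{background letter}.

Let $K=\{k\in\R^\Z:Pk=0\}$, a space of dimension $p$. Let $f^+$ and $f^-$ be the coefficient sequences of $1/P$ at zero and at infinity. They are supported on $t\ge0$ and on $t\le-p$, respectively, and $Pf^\pm$ is the unit impulse at $0$. The sequences $Qf^\pm$ are the two expansions of $Q/P$. Put $k^j=L^j(f^+-f^-)\in K$. We use two facts.
\begin{itemize}
\item[(K1)] Any $p$ consecutive $k^j$ span $K$. Indeed, $\sum u_jk^j=0$ means that the two expansions of $\sum u_jz^j/P$ coincide. Then $P$ divides $\sum u_jz^j$, and so all $u_j=0$.
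\item[(K2)] By coprimality, $Q$ maps $K$ bijectively onto itself. Thus $Qk$ cannot vanish at $p$ consecutive times if $0\ne k\in K$, and no functional $k\mapsto(Qk)_t$ vanishes identically on $K$.
\end{itemize}

\subsection{Construction of an admissible pattern}

\begin{lemma}\label{lem:constr}
Suppose that no exponent is zero and that {\rm(P)} and {\rm(F)} both fail. Let $\theta^-=(\dots,\theta_{-2},\theta_{-1})$ have the property in Lemma~\ref{lem:osel}(ii). Let $\theta^+=(\theta_1,\theta_2,\dots)$ be a binary sequence which, if $\lambda_p<0$, has the property in Lemma~\ref{lem:osel}(iii). Then there is a finite word $w$ containing a star such that the concatenation $\omega=\theta^-w\theta^+$ has an admissible element.
\end{lemma}

\begin{proof}
Conditions (A1) and (A2) are open in $\ell^1$, and (A3) asks that finitely many linear functionals be nonzero. It therefore suffices to find one element of $\HH(\omega)$ satisfying (A1) and (A2) and, for each opening star, some element that triggers it. The position of the time origin is immaterial.

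\smallskip
\emph{Step 1: the right end.} We build a pattern $\bar\omega$ that equals the background letter for all $t\le t_0$, for some $t_0$, and ends with $\theta^+$. Let $\mathcal R_0$ be the space of solutions of its equations that are summable at $+\infty$. We shall ensure the following.
\begin{itemize}
\item[(R1)] Some element of $\mathcal R_0$ agrees on $t\le t_0$ with a nonzero $\bar k\in K$.
\item[(R2)] Every opening star of $\bar\omega$ is triggered by an element of $\mathcal R_0$.
\item[(R3)] Some $\bar h\in\mathcal R_0$ satisfies (A1) and (A2), and $\bar h=0$ if $P=C$.
\end{itemize}

\emph{Case I: $\lambda_p<0$, and $P=C$ or $\kappa\ne0$.} Let $\bar\omega$ be the background followed by $\theta^+$, and let $\bar h=0$. The solution in Lemma~\ref{lem:osel}(iii) extends to the left because $\deg P=p$. This gives (R1).

\emph{Case II: $\lambda_p>0$.} Then $\deg B=\deg C$ and $\kappa\ne0$. Write $\deg(Q-\kappa P)=p-m$, so that $m\ge1$, $g_n=0$ for $-m<n<0$, and $g_{-m}\ne0$. Let $\bar\omega$ consist of the background, stars at $1-m,\dots,0$, the letter $1$ at time $1$, and then $\theta^+$. The sequence $f^-\in\mathcal R_0$ gives (R1), and it triggers the opening star since $g_{-m}\ne0$.

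If $m=1$, take $\bar h=0$. If $m\ge2$, the failure of (F) gives $|\kappa|\ne1$, and so $P=B$. Choose $u$ with $|u|$ and $|\kappa u|$ strictly on opposite sides of $r$, and put $\bar h=u\sum_{j=1-m}^{-1}L^jf^-$. The pair $((B\bar h)_t,(C\bar h)_t)$ equals $(u,\kappa u)$ for $1-m\le t\le-1$, and $(0,0)$ for $t\ge0$. This gives (R3).

\emph{Case III: $P=B$ and $\kappa=0$.} We select a set $J_0$ by examining $t=0,-1,-2,\dots$ in turn. Let $W_t$ be the span of the $k^j$ with $j\in J_0$, $j>t$. Call $t$ \emph{silent} if $(Ck)_t=0$ for all $k\in W_t$. Put $t$ in $J_0$ if it is silent, or if $t+1\notin J_0$ and $k^t\notin W_t$. In particular $0\in J_0$.

The spaces $W_t$ equal a fixed $W$ for all $t\le t_1$, say. Suppose that $k^s\in W$, $n<0$, $g_n\ne0$ and $t=s+n\le t_1$. Since $(Ck^s)_t=-g_n$, the time $t$ is not silent. As $W$ cannot grow, it follows first that $t\notin J_0$, and then that $k^{t-1}\in W$. Starting from $s=0$ with a long first step, we may therefore repeat the steps $s\mapsto s+n-1$ freely. Their greatest common divisor is $1$. Otherwise $C/(zB)$ would be a function of $z^M$ with $M\ge2$, although it has a simple pole at zero. So $W$ contains $k^t$ for all sufficiently negative $t$, and $W=K$ by (K1). By (K2), no $t\le t_1$ is silent, and $J_0$ is finite.

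Take $\bar h=\sum_{j\in J_0}u_jL^jf^-$. Then $(B\bar h)_t=u_tI(t\in J_0)$ and $(C\bar h)_t=-\sum_{j\in J_0,\,j>t}u_j(Ck^j)_t$. Choose $u$ outside countably many hyperplanes, so that all $u_j\ne0$ and $(C\bar h)_t\ne0$ at every $t\le0$ that is not silent. For each $t\le0$, at least one of $(B\bar h)_t$, $(C\bar h)_t$ is now nonzero. If both are, then $t+1\notin J_0$.

Put $\bar\omega_t=0$ for $t\le t_0=\min J_0-1$. For $t_0<t\le1$, put a star at $t$ if $t\in J_0$, or if $t-1$ carries a star at which exactly one of $B\bar h$, $C\bar h$ is nonzero. Put $0$ otherwise. Time $1$ receives a star, and $B\bar h$, $C\bar h$ vanish from time $1$ on. Finish with the letter $1$ at time $2$, followed by $\theta^+$. Then $\bar h$ gives (R1) and (R2), and every sufficiently large multiple of it satisfies (A1) and (A2). Note also that $(C\bar h)_t\ne0$ for all $t\le t_0$.

\smallskip
\emph{Step 2: two chains of stars.} By (K2), choose $j_1<t_0$ with $(Q\bar k)_{j_1-1}\ne0$. Since $P$ is good, steps in $S^-$ lead from any point to every sufficiently distant point on its left. By (K1), we can thus choose a finite chain $J^R=\{j_1>j_2>\cdots\}$, with steps in $S^-$, whose $k^j$ span $K$. In the same way, choose a finite chain $J^L=\{i_1<i_2<\cdots\}$, with steps in $S^+$, whose $k^j$ span $K$. Translate it so that $\max J^L+2\le\min J^R$; this preserves the spanning property. Obtain $\omega$ from $\bar\omega$ by putting stars on $J^L\cup J^R$ and placing $\theta^-$ on $t<i_1$. Each new star is an opening star and is followed by the background letter.

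Consider the pattern that equals $\omega$ up to time $\max J^L$ and the background afterwards. Let $\mathcal L$ be the space of its solutions that are summable at $-\infty$. Likewise, let $\mathcal R$ be the space of solutions, summable at $+\infty$, for the pattern that equals the background before $\min J^R$ and $\omega$ from then on. We have
\[
L^jf^+\in\mathcal L\quad(j\in J^L),\qquad L^jf^-\in\mathcal R\quad(j\in J^R),\qquad \mathcal R_0\subset\mathcal R .
\]
Each $h^L\in\mathcal L$ agrees with an element of $K$ on $t>\max J^L-p$. Each $h^R\in\mathcal R$ agrees with an element of $K$ on $t<\min J^R$. The elements belonging to $L^jf^\pm$ are $\pm k^j$, so both maps into $K$ are onto. If $h^L$ and $h^R$ have the same image $k$, then $h^L+h^R-k\in\HH(\omega)$. This \emph{glued} sequence equals $h^L$ on $t<\min J^R$ and $h^R$ on $t>\max J^L-p$. Thus every element of $\mathcal L$ or $\mathcal R$ is the corresponding part of an element of $\HH(\omega)$.

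It follows that all opening stars are triggered. The star $i_1$ is triggered by the solution attached to $\theta^-$, continued forward. The star $j_1$ is triggered by the solution in (R1). By the definition of $S^\pm$, the star $i_{a+1}$ is triggered by $L^{i_a}f^+$, and $j_{a+1}$ by $L^{j_a}f^-$. The others are covered by (R2).

\smallskip
\emph{Step 3: conditions {\rm(A1)} and {\rm(A2)}.} If $P=C$, every star is followed by the letter $1$, and $h=0$ satisfies both conditions.

Let $P=B$. Glue $\bar h$ to a combination of the $L^jf^+$, $j\in J^L$, and call the result $h^0$. Let $\HH_0$ consist of the sequences obtained by gluing such a combination to a combination of the $L^jf^-$, $j\in J^R$. For $h\in\HH_0$, both $Bh$ and $Ch$ vanish outside $[i_1,j_1]$. On $\HH_0$, the pair $((Bh)_j,(Ch)_j)$ can take the value $(1,1)$ if $j\in J^L$, and the value $(1,\kappa)$ if $j\in J^R$. So there is $h^1\in\HH_0$ for which $Bh^1$ and $Ch^1$ are nonzero throughout $J^L\cup J^R$, except possibly $Ch^1$ on $J^R$ in Case III. In that case we take $\bar h$ so large that $|(Ch^0)_j|=|(C\bar h)_j|>r$ on $J^R$.

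For large $\tau$, the sequence $h=h^0+\tau h^1$ has $|(Bh)_j|>r$ and $|(Ch)_j|>r$ on $J^L\cup J^R$. These stars are followed by $0$, so (A1) holds there. Condition (A2) is void for $i_1\le t\le j_1$. For $t<i_1$ we have $h_t=0$. For $t>j_1$, the values of $Bh$ and $Ch$ are those of $\bar h$, and (R3) applies.
\end{proof}

\subsection{The classification}
Below, $H$ denotes Shannon entropy.

\begin{theorem}\label{thm:neg}
Suppose that no Lyapunov exponent is zero and that neither {\rm(P)} nor {\rm(F)} holds. Then $e_*>0$, the process is not recoverable, and
\[
\liminf_{T\to\infty}\frac1T\,H(q_1,\dots,q_T\mid X)>0 .
\]
\end{theorem}

\begin{proof}
Put $H_n=H\big(\theta_1,\dots,\theta_n\mid X,(\theta_t)_{t\notin[1,n]}\big)$, and suppose that $H_n=0$ for all $n$. Then almost every pair of independent half-sequences $\theta^-,\theta^+$ has the following two properties. First, by Lemma~\ref{lem:osel}(i), the sequence $\theta^-v\theta^+$ is regular for every finite binary word $v$. Second, distinct words $v$ of equal length give mutually singular laws $\PP_{\theta^-v\theta^+}$, since every word has positive probability and is a.s.\ determined by the record and the two halves.

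By Lemma~\ref{lem:osel}(ii) and (iii), some such pair satisfies the assumptions of Lemma~\ref{lem:constr}. Lemma~\ref{lem:coll} then contradicts the second property. Hence $H_n>0$ for some $n$. The chain rule and stationarity give $H(q_1,\dots,q_T\mid X)\ge\lfloor T/n\rfloor H_n$. In particular, $\theta_0$ is not a function of $X$. Thus $e_*>0$, and $\eps_{-1}$ is not a function of $X$ either.
\end{proof}

\begin{corollary}\label{cor:main}
\begin{itemize}
\item[(i)] Let $B\ne C$, cancel their common factor, and suppose that no Lyapunov exponent of the reduced pair is zero. Then the following are equivalent: the process is recoverable; $e_*=0$; the reduced pair satisfies {\rm(P)} or {\rm(F)}.
\item[(ii)] Fix $c$, $\sigma$ and the orders of $B$ and $C$, not both zero. For Lebesgue almost all coefficients, the following are equivalent: the process is recoverable; it is invertible; $\lambda_1<0$.
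\end{itemize}
\end{corollary}

\begin{proof}
Part (i) combines Theorems~\ref{thm:pos} and~\ref{thm:neg}. For (ii), almost all pairs are coprime and violate the degree condition in (F). Replacing $B(z),C(z)$ by $B(\tau z),C(\tau z)$, with $\tau>0$, adds $\log\tau$ to every exponent. Each orbit of this scaling therefore contains at most $p$ pairs with a zero exponent. By Fubini's theorem these pairs form a null set.
\end{proof}

\section{Size of the dating error}
\label{sec:5}

The next result measures the loss near a linear model. Here $B$ and $C$ need not be coprime.

\begin{theorem}\label{thm:size}
Let $B$ have no zero on the unit circle, and let $C=B+\eta D$, where $D$ is a fixed polynomial with $D(0)=0$. Let $\sum_n\psi_nz^n$ be the Laurent expansion of $D/B$ on the unit circle. Then, as $\eta\downarrow0$,
\[
e_*=\frac{\eta\,|\psi_{-1}|}{\pi}\,e^{-c/(2\sigma^2)}+o(\eta).
\]
\end{theorem}

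\begin{proof}
Let $\Psi$ denote convolution with $\psi$. The record is equivalent to $Z=B^{-1}X=\eps+\eta\Psi(\theta\eps)$. The leading term in the statement equals $m_\eta=\eta|\psi_{-1}|\phi(r)\EE|\eps_0|$. We shall use the estimate
\begin{equation}\label{eq:cross}
\PP\big(\chi(\eps_{-1})=i,\ \chi(\eps_{-1}+u)=1-i\big)=\phi(r)|u|+O(u^2),\qquad i=0,1 .
\end{equation}

\emph{Upper bound.} Estimate $\theta_0$ by $\chi(W)$, where
\[
W=Z_{-1}-\eta\sum_{j\ne0}\psi_{-1-j}\chi(Z_{j-1})Z_j=\eps_{-1}+\eta\psi_{-1}\theta_0\eps_0+\eta R
\]
and $R=\sum_{j\ne0}\psi_{-1-j}\big(\theta_j\eps_j-\chi(Z_{j-1})Z_j\big)$. By Chebyshev's inequality, errors with $|\eps_{-1}|>r+1$ have probability $O(\eta^2)$. Let $R^*$ be the supremum of $|R|$ over $|\eps_{-1}|\le r+1$, the other shocks being fixed. It is independent of $\eps_{-1}$. The term $j=0$ is absent from $R$, so dominated convergence gives $\EE R^*\to0$. Omitting $\eta R$ therefore changes the error probability by $O(\eta\EE R^*)+O(\eta^2)=o(\eta)$. Without this term, an error requires $\theta_0=1$, and by \eqref{eq:cross} its probability is $m_\eta+O(\eta^2)$.

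\emph{Lower bound.} Condition on $(\theta_t)_{t\ne0}$, and complete this sequence to $\theta'$ by $\theta'_0=1$. The shocks remain independent, and $\eps_{-1}$ remains Gaussian. Regard $\theta'$ as a multiplication operator and put
\[
y=\eta(\mathrm{Id}+\eta\Psi\theta')^{-1}\psi,\qquad \eps'=\eps-\eps_0y .
\]
Uniformly in $\theta'$, we have $\|y-\eta\psi\|_1=O(\eta^2)$. Let $E$ be the event that $\theta_0=0$, that $\eps'$ has the indicators $\theta'$, that $|\eps_0|\le\eta^{-1/4}$, and that $\sum_t|y_t\eps_t|\le\eta^{1/2}$. On $E$ we have $\eps'+\eta\Psi(\theta'\eps')=Z$, so $\eps$ and $\eps'$ have the same record.

The last two requirements in $E$ fail with probability $O(\eta^2)$, by Markov's inequality. Given $\eps_0$, the probability that some coordinate $t\ne-1,0$ crosses the threshold is $O(\eta|\eps_0|)$. Coordinate $0$ crosses it with probability $O(\eta)$. Independence and \eqref{eq:cross} now give $\PP(E)=m_\eta+o(\eta)$.

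Change variables from $\eps$ to $\eps'$ on $E$. Coordinate $0$ is multiplied by $1-y_0$, and, given that coordinate, the others undergo a translation as in Lemma~\ref{lem:coll}. The density factor is $|1-y_0|^{-1}\prod_t\phi(\eps_t)/\phi(\eps'_t)$, which is $1+o(1)$ uniformly on $E$. Hence, uniformly over Borel sets $G$,
\[
\PP(E,\,X\in G)\le(1+o(1))\,\PP(\theta_0=1,\,X\in G).
\]
The rule that declares $\theta_0=0$ exactly on $G$ errs with probability at least
\[
\PP(E,\,X\notin G)+\PP(\theta_0=1,\,X\in G)\ge(1-o(1))\,\PP(E).\qedhere
\]
\end{proof}

\begin{remark}
The number $\psi_{-1}$ is the sum of the residues of $D/B$ in the unit disc. If $B$ has a zero there, then $\psi_{-1}\ne0$ for almost every $D$ of degree at most $\deg B$ with $D(0)=0$. The recoverability of a non-invertible linear model is thus destroyed, at first order, by almost every small difference between the regimes.
\end{remark}

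\section{Application to particular models}
\label{sec:6}

\emph{The Split-MA process.} If $B=1$, the matrix $\Gamma_0$ is nilpotent and $\lambda_1=-\infty$. The process studied by \citet{SMJ} is therefore invertible, in our sense, for all coefficients. Its shocks and martingale means are determined by the past of the series.

\smallskip
\emph{First order.} Let $B=1-\beta z$ and $C=1-\gamma z$, with $\beta\ne\gamma$. The only exponent is $\log M$, where $M=|\beta|^{1-b_c}|\gamma|^{b_c}$. The process is recoverable if and only if $M\le1$. If $|\beta|>1$ is fixed and $\gamma\to\beta$, Theorem~\ref{thm:size} gives
\[
e_*\sim\frac{|\gamma-\beta|}{\pi\beta^2}\,e^{-c/(2\sigma^2)} .
\]

\smallskip
\emph{Seasonal models.} Let $B=1-\beta z^s$ and $C=1-\gamma z^s$, with $s\ge2$ and $\beta\ne\gamma$. All exponents equal $s^{-1}\log M$. The process is recoverable if and only if $M\le1$ or $\gamma=-\beta$. So the case (F) does occur.

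\smallskip
\emph{Two invertible regimes.} Let $B=1-\tau z+\tau^2z^2$ and $C=1+\tau z+\tau^2z^2$. They are coprime, and their zeros have modulus $1/\tau$. For $\tau=1$ the companion matrices have determinant $1$, and
\[
\Gamma_0\Gamma_1^{-1}=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad
\Gamma_1^{-1}\Gamma_0=\begin{pmatrix}1&0\\-2&1\end{pmatrix}.
\]
They thus generate an unbounded group that preserves no finite union of lines. By the theorem of \citet{Fur}, the exponents are $\pm\lambda_*$ with $\lambda_*>0$. For general $\tau>0$ they are $\log\tau\pm\lambda_*$. Hence, for $e^{-\lambda_*}<\tau<1$, each regime by itself is an invertible linear model, and yet the break dates cannot be recovered from the whole record.

\section{Conclusion}
\label{sec:7}

In a linear moving average, later observations reveal the shocks that the past leaves undetermined. For almost all GSB processes this is false: either the past determines the shocks, or every procedure misclassifies on average a positive fraction of the dates. Corollary~\ref{cor:main} decides between recovery and failure whenever the reduced pair has no zero Lyapunov exponent, and Theorem~\ref{thm:pos} also covers zero exponents under (P) or (F). The remaining case, a zero exponent with neither condition, is open.

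\end{document}
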